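# A Near-Optimal Quantum Shrinking Projection Regularized Splitting Algorithm for Split Monotone Variational Inclusion Problems with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel hybrid algorithms repeatedly search for the farthest of many candidates. We determine how much a quantum computer can accelerate the underlying problem. Consider $m\ge2$ split monotone variational inclusions in Hilbert spaces, with monotone Lipschitz single-valued parts and a common solution within distance $R$ of the initial point. Put $\kappa=R/\varepsilon$. Up to logarithmic factors, the dimension-free quantum query complexity of making every normalized residual at most $\varepsilon$ is $\sqrt m\,\kappa+m^{1/3}\kappa^2$. A shrinking projection algorithm attains this bound. One demicontractive constraint raises the complexity to $\sqrt m\,\kappa^2$. For minimizing the maximum of $m$ Lipschitz convex functions from values and subgradients, it is $\sqrt m\,\kappa+\kappa^2$. Only queries are counted, and arithmetic is exact.

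**Keywords:** Shrinking projection algorithm, Acceleration, Tikhonov regularization, Quantum query complexity, Split monotone variational inclusion problem.

**Mathematics Subject Classification:** 47H05, 47H10, 47J25, 68Q12, 90C25.

## 1. Introduction

Many inverse problems ask for a point whose images under several linear operators satisfy prescribed conditions. The prototype is the split feasibility problem of Censor and Elfving [10], usually solved by Byrne's CQ algorithm [8]. Moudafi [15] replaced its convex sets by monotone inclusions. Allowing several output spaces, as in [3, 18], gives the split monotone variational inclusion problem with multiple output sets:

$$\text{find }x\in\Gamma:=\{x\in H:\ 0\in(A_j+B_j)(T_jx),\ j=1,\dots,m\}.\tag{1}$$

The inclusion in the input space is the one with $T_j=Id$.

The shrinking projection method [20] obtains strong convergence by projecting the initial point onto decreasing outer approximations of $\Gamma$. Its parallel variants, like the hybrid methods of [14], evaluate all constraints and keep the farthest candidate. Arfat [3] combines this rule with inertia and Tikhonov regularization, and also allows demicontractive fixed point constraints. His aim is acceleration, for which he gives numerical evidence but no rate.

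The standard estimate for a farthest-candidate method with fixed parameters is $O(m\kappa^2)$ evaluations. The farthest candidate is a maximum over $m$ indices, so quantum maximum finding [12] reduces this to $\tilde O(\sqrt m\,\kappa^2)$. Here and below, a tilde hides powers of $\log(m\kappa)$. We ask how much further one can go.

The closest earlier results concern the convex problem

$$\min_{\|x-x_0\|\le R}\ \max_{j\le m}g_j(x),\qquad g_j\text{ convex and 1-Lipschitz}.\tag{2}$$

Its classical complexity is $\tilde\Theta(m\kappa^{2/3}+\kappa^2)$ [4, 9]. In the quantum setting, Wang, Zhang and Li [22] proved the bounds $\tilde O(\sqrt m\,\kappa^{5/3}+\kappa^{8/3})$ and $\tilde\Omega(\sqrt m\,\kappa^{2/3})$. These algorithms use an objective function, which (1) lacks. Results for finite sums, such as [24], control the residual of an average of operators, whereas (1) requires every residual to be small.

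We prove the following, in the model specified in Section 2.

**Theorem 1.1.** *Let $m\ge2$, and let $\kappa$ exceed an absolute constant. The dimension-free quantum query complexities are:*

| | Problem | Complexity |
|---|---|---|
| (a) | (2), with value and subgradient queries | $\tilde\Theta(\sqrt m\,\kappa+\kappa^2)$ |
| (b) | (1), under (C1) and (C2) below | $\tilde\Theta(\sqrt m\,\kappa+m^{1/3}\kappa^2)$ |
| (c) | As in (b), with $\Xi$-demicontractive constraints allowed and $\Xi<1$ fixed | $\tilde\Theta(\sqrt m\,\kappa^2)$ |

*The lower bound in (b) holds for common fixed points of nonexpansive operators. The lower bound in (c) needs only one operator that is not nonexpansive, and that operator is Lipschitz and quasi-nonexpansive.*

Part (b) is the main result. Part (a) improves both bounds of [22] and closes the gap for first-order queries. Part (c) shows that in the generality of [3], speeding up the search is essentially all that can be done.

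Section 2 collects preliminaries. Section 3 analyzes the algorithm, and Section 4 proves the lower bounds.

## 2. Preliminaries

We use the monotone operator terminology of [5] and write $J_A=(Id+A)^{-1}$. Let $H,H_1,\dots,H_m$ be real Hilbert spaces. We assume:

- **(C1)** $T_j:H\to H_j$ is linear with $\|T_j\|\le1$, $A_j$ is maximal monotone on $H_j$, and $B_j:H_j\to H_j$ is monotone and $\frac12$-Lipschitz.
- **(C2)** $\Gamma\neq\emptyset$ and $\operatorname{dist}(x_0,\Gamma)\le R$.

The constants in (C1) are normalizations obtained by rescaling. An *$\varepsilon$-solution* is a point $x$ such that

$$\operatorname{res}_j(x):=\|T_jx-J_{A_j}(T_jx-B_jT_jx)\|\le\varepsilon\quad\text{for all }j.$$

If $p=J_{A_j}(T_jx-B_jT_jx)$, $e=T_jx-p$ and $v=e-B_jT_jx+B_jp$, then

$$v\in(A_j+B_j)p,\qquad \langle v,e\rangle\ge\tfrac12\|e\|^2,\qquad\|v\|\le\tfrac32\|e\|.\tag{3}$$

A constraint $x=Vx$ with $V$ nonexpansive is the case $T_j=Id$, $B_j=0$, $J_{A_j}=(Id+V)/2$. Its residual is $\|x-Vx\|/2$.

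In (c), some of the $m$ constraints may have the form $x=Sx$, with residual $\|x-Sx\|$. Here $S$ is $\Xi$-demicontractive, that is,

$$\langle x-Sx,x-z\rangle\ge\tfrac{1-\Xi}2\|x-Sx\|^2\qquad(z\in\operatorname{Fix}S).\tag{4}$$

These constraints are included in $\Gamma$.

**Query model.** Basis states are indexed by tuples $(O,y,y',\omega)$. Here $O$ names one of the maps $T_j,T_j^*,B_j,J_{A_j},S$, the entries $y,y'$ are vectors, and $\omega$ is workspace. A query is the unitary

$$|O,y,y',\omega\rangle\mapsto|O,y,y'\pm O(y),\omega\rangle.$$

For (2), a query returns a value and a subgradient. Operations independent of the data are free. An algorithm must output an $\varepsilon$-solution, or an $\varepsilon$-minimizer of (2), with probability at least $2/3$. Our upper bounds hold in every Hilbert space. Our lower bounds hold in sufficiently high dimension.

**Lemma 2.1** ([5]). *Let $C'\subset C$ be nonempty, closed and convex, and put $x=P_Cx_0$ and $x'=P_{C'}x_0$. Then $\|x'-x\|^2\le\|x'-x_0\|^2-\|x-x_0\|^2$.*

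**Lemma 2.2** (Kirszbraun's theorem). *A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.3** (Variable-time search [1, 2]). *Suppose a deterministic procedure decides whether item $i$ of a list is marked, using an unknown number $t_i\ge1$ of queries. Given $S\ge2$, a quantum algorithm with $\sqrt S\log^{O(1)}S$ queries returns a marked item or nothing. If $\sum t_i^2\le S$ and a marked item exists, it returns one with probability at least $2/3$.*

The next lemma applies Tseng's splitting [21] to a Tikhonov regularization.

**Lemma 2.4.** *Given $c\in H_j$ and $\lambda\ge4$, one can find with $O(\lambda\log\lambda)$ queries a pair $(p,v)$ such that*

$$v\in(A_j+B_j)p,\qquad\|\lambda v-(c-p)\|\le\tfrac12\|c-p\|.$$

*Proof.* Put $B'=B_j+(\cdot-c)/\lambda$, and let $p^*$ be the zero of $A_j+B'$. Starting from $y=c$, iterate

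$$p=J_{A_j}(y-B'y),\qquad w=y-p-B'y+B'p,\qquad y^+=y-w.$$

Then $w\in(A_j+B')p$. Since $B'$ is $\frac34$-Lipschitz and $\frac1\lambda$-strongly monotone,

$$\|y^+-p^*\|^2\le\|y-p^*\|^2-\tfrac7{16}\|y-p\|^2-\tfrac2\lambda\|p-p^*\|^2\le(1-\tfrac1{2\lambda})\|y-p^*\|^2.$$

The first inequality also shows that $\|w\|$ and $\|p-p^*\|$ are at most $3\|y-p^*\|$. After $O(\lambda\log\lambda)$ steps, $\|y-p^*\|\le\|c-p^*\|/(12\lambda)$. Then $\lambda\|w\|\le\|c-p\|/2$, and we take $v=w+(c-p)/\lambda$. $\square$

## 3. Convergence Analysis

The algorithm keeps a weight for each constraint and doubles it upon violation, as in Clarkson's method [11]. It makes large violations rare, and then lists only the violations above a random threshold.

Let $\Lambda=\lceil C_0\log(m\kappa)\rceil$, where $C_0$ is a large constant. Let $n$ be the largest power of two not exceeding $\max\{4,\min\{m^{1/6},\kappa\}\}$. Put

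$$D=\frac{n\varepsilon}{31\Lambda},\qquad f=\frac D{n^2}.$$

By repeating constraints, we may assume that $m$ is a power of two with $m\ge\max\{n^4,\Lambda n^2\}$. This multiplies $m$ by $O(\Lambda)$.

The *scales* are $\lambda=4,8,\dots,n^2$. To test constraint $j$ at the point $x$ and scale $\lambda$, apply Lemma 2.4 with $c=T_jx$.

- The test *passes* if $\|T_jx-p\|\le\lambda f$. In that case $\|v\|\le3f/2$.
- Otherwise it yields the *cut* $\{z:\langle v,T_jz-p\rangle\le0\}$. This half-space contains $\Gamma$ by monotonicity, and its distance from $x$ is at least $\lambda f/3$.

Let $\lambda_j(x)$ be the first scale at which the test passes, or $\infty$ if there is none. Call $j$ *$\lambda$-violated* if $\lambda_j(x)>\lambda$. Deciding this costs $O(\min\{\lambda_j(x),\lambda\}\log n)$ queries. Set

$$s_\lambda=\lambda^2\quad(\lambda<n),\qquad s_\lambda=m\lambda^2/n^4\quad(\lambda\ge n).$$

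These numbers increase with $\lambda$ and satisfy $\lambda^2\le s_\lambda\le m$.

Given weights $w_j$ with sum $W$, a *probe at scale $\lambda$* draws $s_\lambda$ independent indices with probabilities $w_j/W$. It then searches them for a $\lambda$-violated index by Lemma 2.3, with $S=C_1s_\lambda\log^3n$ for a large constant $C_1$. A probe costs $\tilde O(\sqrt{s_\lambda})$ queries.

---

**Algorithm 1** (Quantum shrinking projection regularized splitting)

**Initialization:** Set $C=H$ and $x=x_0$.

**Epoch:** Set $a=x$ and all $w_j=1$. For $t=1,\dots,n$, perform the following steps.

**Step 1 (Cut).** Pass through the scales in increasing order, making $\Lambda$ probes at each. If a probe returns an index, intersect $C$ with its cut at that scale and set $x=P_Cx_0$. If now $\|x-x_0\|^2-\|a-x_0\|^2>D^2$, start a new epoch. Otherwise restart the pass. When a complete pass returns nothing, set $x_t=x$.

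**Step 2 (Reweight).** Draw a threshold $\theta_t$ that equals each scale $\lambda\ge n$ with probability $\lambda/(2n^2)$, and is $\infty$ otherwise. If it is finite, make $\Lambda m/s_{\theta_t}$ probes at that scale. Then double, once, the weight of each index found.

**Output:** When an epoch is completed, return $\bar x=\frac1n\sum_{t=1}^nx_t$.

---

**Theorem 3.1.** *Assume (C1), (C2) and $\kappa\ge4$. Algorithm 1 makes $\tilde O(\sqrt m\,\kappa+m^{1/3}\kappa^2)$ queries in expectation. Its output always satisfies $\|\bar x-x_0\|\le\operatorname{dist}(x_0,\Gamma)$, and is an $\varepsilon$-solution with probability at least $1-1/(10\kappa)$.*

Stopping the algorithm at ten times its expected cost gives the upper bound in Theorem 1.1(b).

*Proof.* The proof has four steps.

**Step 1. The number of queries.** We always have $\Gamma\subset C$, which gives the bound on $\|\bar x-x_0\|$. It also shows that there are at most $1+R^2/D^2$ epochs.

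A pass ending in a cut at scale $\lambda$ costs $\tilde O(\sqrt{s_\lambda})$. By Lemma 2.1, it increases $\|x-x_0\|^2$ by at least $D^2\lambda^2/(9n^4)$. We have

$$\sqrt{s_\lambda}\,n^4/\lambda^2\le n^4+\sqrt m\,n.$$

Hence these passes cost $\tilde O(n^4+\sqrt m\,n)$ per epoch. Each complete pass, and the pass that ends an epoch, costs $\tilde O(\sqrt m)$. Reweighting at scale $\lambda$ costs $\tilde O(\sqrt m\,n^2/\lambda)$, which is $\tilde O(\sqrt m)$ in expectation.

Since $n^6=O(m)$, the total is $\tilde O(\sqrt m\,n(1+\kappa^2/n^2))$. Our choice of $n$ gives the stated bound.

Below, "with high probability" means with failure probability $e^{-\Omega(\Lambda)}$. Only polynomially many events in $m\kappa$ are involved, so a union bound applies when $C_0$ is large.

**Step 2. Violations are rare.** With high probability, whenever a pass gets beyond scale $\lambda$,

$$\sum_{j\ \lambda\text{-violated}}w_j<\frac W{3s_\lambda}.\tag{5}$$

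Indeed, assume (5) at all smaller scales. For a sampled index $j$,

$$\mathbb E\min\{\lambda_j(x),\lambda\}^2\le16+\sum_{\lambda'<\lambda}\frac{(2\lambda')^2}{3s_{\lambda'}}=O(\log n).$$

By Markov's inequality, the squared costs in a sample therefore sum to at most $S/2$ with probability at least $0.9$. If (5) fails, the sample contains a violated index with probability at least $1-e^{-1/3}>0.28$. Each of the $\Lambda$ probes then succeeds with probability at least $0.1$, which proves the claim.

**Step 3. Each constraint has a small average scale.** By (5), throughout an epoch,

$$\log(W/m)\le\sum_t\frac1{3s_{\theta_t}},\qquad\text{where }s_\infty=\infty.$$

The summands are independent. Each summand, and the expectation of their sum, is at most $n^2/(3m)\le1/(3\Lambda)$. Chernoff's bound gives $W\le3m$ with high probability. Since $s_{n^2}=m$, inequality (5) now gives $\lambda_j(x_t)\le n^2$ for all $j$ and $t$.

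Fix an index $j$ that is $\lambda$-violated at $x_t$. Consider the samples in which $j$ occurs once, no other index is violated, and the squared costs sum to at most $S$. They show that a probe returns $j$ with probability at least

$$\frac{s_\lambda}{3m}\Big(\frac23-\frac1{10}\Big)\frac23\ge\frac{s_\lambda}{8m}.$$

Thus reweighting finds every $\theta_t$-violated index with high probability.

Let $X_t$ be the indicator of $\theta_t<\lambda_j(x_t)$, and let $q_t$ be its conditional expectation just before $\theta_t$ is drawn. On the preceding events,

$$q_t=\frac{(\lambda_j(x_t)-n)_+}{2n^2},\qquad\sum_tX_t\le\log_2(3m)\le\Lambda.$$

The process $\exp\sum_t(q_t/2-X_t)$ is a supermartingale. Hence $\sum_tq_t\le4\Lambda$ with high probability, and

$$\bar d_j:=\frac fn\sum_t\lambda_j(x_t)\le\min\Big\{D,\frac{9\Lambda D}n\Big\}.\tag{6}$$

**Step 4. The residuals.** Fix $j$, and let $(p_t,v_t)$ come from its first passed test at $x_t$. Take $p,e,v$ from (3) at $\bar x$. Lemma 2.1 gives $\|x_t-\bar x\|\le D$. By monotonicity,

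$$\langle v,p_t-p\rangle\le\langle v_t,p_t-p\rangle\le\tfrac32f\big(f\lambda_j(x_t)+D+\|e\|\big).$$

The mean of the $p_t$ is within $\bar d_j$ of $T_j\bar x$. Averaging and using (3), we obtain

$$\|e\|^2\le3(\bar d_j+f)\|e\|+6fD.$$

Therefore $\|e\|\le3(\bar d_j+f)+\sqrt{6fD}\le31\Lambda D/n=\varepsilon$. $\square$

**Corollary 3.2.** *Under (C1) and (C2), the outputs for $\varepsilon_k=2^{-k}R$, $k\ge2$, converge strongly to $P_\Gamma x_0$ almost surely.*

*Proof.* By the Borel–Cantelli lemma, the residuals tend to zero almost surely. By (3) and the maximal monotonicity of $A_j+B_j$, every weak cluster point lies in $\Gamma$. The bound $\|\bar x-x_0\|\le\operatorname{dist}(x_0,\Gamma)$ identifies that point as $P_\Gamma x_0$ and forces norm convergence. $\square$

**Corollary 3.3.** *The upper bounds in Theorem 1.1(a) and (c) hold.*

*Proof.* For (a), fix a level $h$ and start with $C$ equal to the ball in (2). Let a test pass when $g_j(x)-h\le\lambda f$, and otherwise use the subgradient cut for $\{g_j\le h\}$. One query determines $\lambda_j(x)$. The scales below $n$ and the condition $m\ge n^4$ can therefore be dropped.

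Run one epoch with $D=R$ and $n$ the least power of two that is at least $18\Lambda\kappa$. Repeat constraints so that $m\ge\Lambda n^2$. The cost is $\tilde O(\sqrt m\,\kappa+\kappa^2)$ in terms of the original $m$. If $C$ becomes empty, the minimum exceeds $h$. Otherwise (6) and convexity give $\max_jg_j(\bar x)\le h+\varepsilon/2$ with high probability. The minimum is within $R$ of $\max_jg_j(x_0)$, which is found by [12]. Bisection on $h$ finishes the proof of (a).

For (c), use Lemma 2.3, repeated $\Lambda$ times, to search for a residual above $\varepsilon$ at $P_Cx_0$. By (3) or (4), such a residual gives a cut at distance $\Omega(\varepsilon)$. Lemma 2.1 allows only $O(\kappa^2)$ such cuts. $\square$

## 4. Performance Evaluation: Matching Lower Bounds

We now compare these methods with all quantum algorithms. Throughout, $x_0=0$.

### 4.1. Half-spaces

**Proposition 4.1.** *There is a constant $C$ such that, if $m\ge C\kappa^2$, problems (1) and (2) both require $\Omega(\sqrt m\,\kappa)$ queries.*

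*Proof.* Let $\omega\in\{0,1\}^{m-1}$ have $k$ or $k-1$ ones, where $k=\lfloor\kappa^2/4\rfloor$. Distinguishing these cases takes $\Omega(\sqrt{mk})$ quantum queries [16].

In $\mathbb R^{m-1}$, let the $j$-th set be $\{x_j\ge2\varepsilon\}$ if $\omega_j=1$, and the whole space otherwise. Let the last set be the ball of radius $R$. All these sets contain $2\varepsilon\omega$. Use their normal cones in (1) and their distance functions in (2).

Two queries to $\omega$ simulate one query to the problem. An $\varepsilon$-solution has at most $4\kappa^2$ coordinates that are at least $\varepsilon$, and these cover the support of $\omega$. Reading those bits determines $\omega$. An algorithm with $N$ queries therefore satisfies $2N+4\kappa^2=\Omega(\sqrt m\,\kappa)$. $\square$

Minimizing even one 1-Lipschitz convex function over the ball requires $\Omega(\kappa^2)$ quantum first-order queries [13]. This completes the proof of Theorem 1.1(a).

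### 4.2. Hidden coordinates

Let $\mathcal V$ be a finite set of variables and let $Z=\prod_{v\in\mathcal V}[0,\beta_v]$. Let $\Phi_j:Z\to Z$ be nonexpansive maps with a common fixed point $z^*$, where $\|z^*\|\le R/2$. The maps and $z^*$ may be random, but $Z$ is fixed. Given a query budget $N$, we turn these data into an instance of (1).

First append *clock* variables $o_1,\dots,o_{N+1}\in[0,\mu]$. On them, let every $\Phi_j$ act by the shift $o\mapsto(\mu,o_1,\dots,o_N)$. Extend $z^*$ by the value $\mu$, with $\mu>0$ so small that $\|z^*\|\le R$. Then

$$\|\Phi_jz-z^*\|^2\le\|z-z^*\|^2-\mu^2\qquad\text{if }o_{N+1}=0.\tag{7}$$

Give every variable an independent uniform *label* in $\{1,\dots,\nu\}$. The labels define a coordinate embedding $\iota:\mathbb R^{\mathcal V}\to H=\mathbb R^{\mathcal V\times\{1,\dots,\nu\}}$. Choose $\delta>0$ with

$$\delta\sqrt{|\mathcal V|}\le\varepsilon,\qquad2\delta\sqrt{|\mathcal V|}\,\|\beta\|+\delta^2|\mathcal V|\le\mu^2/2.$$

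Then choose $\rho\ge R$ with $(\rho-\delta)^2+\|\beta\|^2\le\rho^2$. For $x\in H$, let $y$ be its projection onto the ball of radius $\rho$, and define

$$\sigma(x)_{v,i}=\min\{\beta_v,(y_{v,i}-\delta)_+\},\qquad z=\iota^*\sigma(x),\qquad V_jx=\sigma(x)+\iota(\Phi_jz-z).\tag{8}$$

The maps $V_j$ are nonexpansive. We say that $x$ *contains* the variable $v$ if $z_v>0$.

Note that $\|z-P_Z\iota^*y\|\le\delta\sqrt{|\mathcal V|}$. Put $x^*=\iota z^*$. If $x$ does not contain $o_{N+1}$, then (7) gives

$$\|V_jx-x^*\|^2\le\|x-x^*\|^2-\mu^2/2.\tag{9}$$

By Lemma 2.2, we can redefine $V_j$ at the points containing $o_{N+1}$ so that it stays nonexpansive and fixes $x^*$. The resulting instance satisfies (C1) and (C2).

Thresholding gives $\|\sigma(x)\|\le\rho-\delta$, so the vector $V_jx$ in (8) lies in the ball of radius $\rho$. Projecting onto this ball and then onto $Z$ yields $\|z-\Phi_jz\|\le\|x-V_jx\|+\varepsilon$. Thus an $\varepsilon$-solution not containing $o_{N+1}$ satisfies

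$$\|z-\Phi_jz\|\le\eta:=3\varepsilon\quad\text{for all }j.\tag{10}$$

Below, $o(1)$ refers to $\nu\to\infty$ with everything else fixed. It is uniform over queries and algorithms. The vector $\sigma(x)$ has at most $\rho^2/\delta^2$ nonzero entries. Hence a query that is independent of the label of $v$ contains $v$ with probability $o(1)$.

We use the hybrid argument of [7], as in [13]. We specify when each variable becomes *due*. The variable $o_t$ becomes due after query $t$. In an *ideal run*, the oracle sets the variables that are not due to zero in $z$, and changes only variables that are due by the next query. A query, or the output, then contains a variable that is not due with probability $o(1)$.

Keep the random data in superposition in additional registers. Suppose the real and ideal oracles agree outside an event that has probability at most $\xi$ at each query of the ideal run. A telescoping sum then gives

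$$\|\text{real final state}-\text{ideal final state}\|\le2N\sqrt\xi.\tag{11}$$

**Example 4.2.** *Two nonexpansive maps require $\Omega(\kappa^2)$ queries.* We use a shift, as in the fixed point lower bound of [17]. Take variables $y_1,\dots,y_{N+2}\in[0,3\eta]$. Let $\Phi_1y=(3\eta,y_1,\dots,y_{N+1})$, and let $\Phi_2$ set $y_{N+2}=3\eta$. Make $y_{N+2}$ due initially, and each other $y_t$ due after query $t$. By (11), with probability $1-o(1)$ the output contains neither $y_{N+1}$ nor $o_{N+1}$. For such an output, (10) would give both $y_{N+2}\le\eta$ and $y_{N+2}\ge2\eta$. The bound on $\|z^*\|$ permits $N=\Omega(\kappa^2)$.

### 4.3. Two auxiliary lemmas

The first lemma gives a constraint $a=u$ that can be switched off without losing nonexpansiveness.

**Lemma 4.3.** *Let $\gamma>0$ with $\gamma^2\le1/(4r)$. For $(u,a,y_1,\dots,y_r)\in[0,1]^2\times[0,1/\gamma]^r$, put*

$$F=\nabla\Big(\tfrac12\sum_c(\gamma u-y_c)_+^2\Big),\qquad E=\nabla\big(\tfrac18(u-a)^2\big),$$

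$$X_0=\{u=a\}\cup\{a=0,\ \min_cy_c=0\},\qquad X_1=\{\min_c\gamma y_c\ge\tfrac12\}.$$

*Then $\Theta^0=Id-F/2$ is nonexpansive, and there is a nonexpansive map $\Theta^1$ equal to $\Theta^0$ on $X_0$ and to $Id-E/2$ on $X_1$.*

*Proof.* Both $F$ and $E$ are 2-Lipschitz gradients of convex functions. Hence both formulas are nonexpansive, and they agree on $X_0\cap X_1$. Let $x\in X_1$ and $x'\in X_0$. Put $e=u-a$, $e'=u'-a'$ and $t_c=(\gamma u'-y'_c)_+$. Then

$$\langle Ex-Fx',x-x'\rangle=\tfrac14e^2+\sum_ct_c^2+\Big[\sum_ct_c(y_c-\gamma u)-\tfrac14ee'\Big].$$

We have $y_c-\gamma u\ge1/(4\gamma)$ and $|e|\le1$. Either $e'=0$, or $e'=u'$ and some $t_c$ equals $\gamma u'$. In both cases the bracket is nonnegative. Also

$$\|Ex-Fx'\|^2\le\tfrac14e^2+4\sum_ct_c^2\le4\langle Ex-Fx',x-x'\rangle.$$

So the combined map is nonexpansive on $X_0\cup X_1$, and Lemma 2.2 applies. $\square$

The second lemma lets $K^2$ operators share about $K$ resources without making search easier. Its conclusion is modeled on the dual solutions for certificate structures in [6].

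**Lemma 4.4.** *For $K\ge2$, there are a set $\Omega$ of size $O(K\log^3K)$, subsets $\Omega_1,\dots,\Omega_{K^2}$ of a common size $r=O(\log^2K)$, and a map $\alpha:[0,1]^\Omega\to[0,1]^{K^2}$ with the following properties.*

1. *$\alpha(0)=0$, and $\alpha_j(p)=1$ whenever $p=1$ on $\Omega_j$.*
2. *If $p-p'$ is supported on one of the sets $\Omega_j$, then $\|\alpha(p)-\alpha(p')\|_2=O(\log^2K)\|p-p'\|_\infty$.*

*Proof.* Put $d=\lceil\log_2K\rceil$, $\zeta=1/(4d)$, $r=\lceil2\log_2(4K^2)/\zeta\rceil$ and $q=\lceil4eK/\zeta\rceil$. Let $\Omega$ consist of $r$ columns of size $q$. Each $\Omega_j$ chooses one point from each column, independently and uniformly.

Expose the points of $k\le K$ given sets one at a time. Each point repeats an earlier one with probability at most $K/q$. The probability of more than $\zeta rk/2$ repeats is at most

$$(2eK/\zeta q)^{\zeta rk/2}\le(4K^2)^{-k}.$$

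By a union bound, we can fix the sets so that this happens for no such family. Write $p(\Omega_j)=\sum_{c\in\Omega_j}p_c$. If $k\le K$ sets satisfy $p(\Omega_j)>\zeta r$, then $\|p\|_1\ge\zeta rk/2$. Consequently,

$$\#\{j:p(\Omega_j)>\zeta r\}\le\frac{2\|p\|_1}{\zeta r}\qquad\text{if }\|p\|_1<\frac{\zeta rK}2.\tag{12}$$

Let $\chi$ be convex with $\chi'(t)=\min\{1,(t/(\zeta r)-1)_+\}$. Define

$$v=\operatorname*{argmin}_{v\ge0}\Big\{\tfrac12\|v-p\|^2+\tfrac\zeta4\sum_j\chi(v(\Omega_j))\Big\},\qquad a_j(p)=\chi'(v(\Omega_j)),\qquad\pi(p)=p-v.$$

The optimality condition is $v=(p-\frac\zeta4\sum_ja_j\mathbf 1_{\Omega_j})_+$. Thus $0\le\pi(p)\le p$, and in the range of (12) we have $\|\pi(p)\|_1\le\|p\|_1/2$.

The map $\pi$ is nonexpansive, since $p\mapsto v$ is a proximal map. Write $\Delta$ for the difference between the values at two arguments. Monotonicity of the normal cone and the Lipschitz bound on $\chi'$ give

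$$\tfrac14\zeta^2r\|\Delta a\|_2^2\le\langle\Delta\pi,\Delta v\rangle\le\tfrac14\|\Delta p\|_2^2.$$

Now set

$$\alpha_j(p)=\min\Big\{1,\ \frac{2\|p\|_1}{\zeta rK}+\sum_{t=0}^{d-1}a_j(\pi^t(p))\Big\}.$$

Property 2 follows with constant $(d+2)/\zeta$, and $\alpha(0)=0$.

Suppose that $p=1$ on $\Omega_j$ but $\alpha_j(p)<1$. Then $p$ is in the range of (12), so $\|\pi^d(p)\|_1<r/2$. On the other hand, each $a_j(\pi^t(p))$ is less than 1, so each application of $\pi$ removes at most $2\zeta r$ from $\Omega_j$. This leaves at least $r/2$, a contradiction. $\square$

### 4.4. The main lower bound

**Theorem 4.5.** *For $m\ge2$, finding an $\varepsilon$-solution for $m$ nonexpansive maps with a common fixed point within distance $R$ requires $\tilde\Omega(m^{1/3}\kappa^2)$ quantum queries.*

Together with Proposition 4.1 and Example 4.2, this completes the proof of Theorem 1.1(b).

The instance is a path whose links belong to random operators, an idea used in [9]. Small errors can accumulate along a long path, so we add a shortcut over every dyadic interval. Lemma 4.3 keeps each shortcut hidden for about as long as it takes to traverse that interval.

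*Proof.* Put $K=\lfloor(m-1)^{1/3}\rfloor$. For a suitable constant $C$, we may assume

$$C\log^2\kappa\le K\le\kappa^2/\log^C\kappa.$$

Indeed, Example 4.2 covers smaller $K$, and Proposition 4.1 covers larger $K$.

**Step 1. The instance.** Take $\Omega,\Omega_j,r,\alpha$ from Lemma 4.4. Let $P=2^L\le\kappa^2$, with $L\ge1$ chosen below. Put

$$\gamma^2=\frac1{4rK},\qquad\vartheta=\frac1{16(L+1)},\qquad s=160(L+1)^2\eta,\qquad r'=\lceil C'\log^2\kappa\rceil,$$

where $C'$ is a large constant. We use $K$ groups of $K^2$ operators $\Phi_{g,j}$, and one further operator $\Phi_*$. Any remaining operators repeat $\Phi_*$.

The path variables are $u_0,\dots,u_P\in[0,s]$. For each dyadic interval $I=[i,i']\subset[0,P]$ of length $\ell\ge1$ and each group $g$, we introduce:

- a *link variable* $a_{I,g}\in[0,s]$;
- an independent uniform *mark* $j(I,g)\in\{1,\dots,K^2\}$;
- if $\ell>1$, a *chain* of $\ell$ cells in $[0,s/\gamma]$ for every $c\in\Omega$.

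The block of operator $(g,j)$ at $I$ is defined as follows, with all values measured in units of $s$.

- If $\ell>1$, it applies $\Theta^1$ when $j=j(I,g)$, and $\Theta^0$ otherwise. The arguments are $u_i$, $a_{I,g}$ and the last cells of the chains $c\in\Omega_j$. The first two outputs replace $u_i$ and $a_{I,g}$. Each of these chains is shifted forward by one cell, and its output enters its first cell.
- If $\ell=1$, it applies $Id-E/2$ to $(u_i,a_{I,g})$ when $j=j(I,g)$, and does nothing otherwise.

Blocks of equal length use disjoint variables, so together they form a nonexpansive map. Let $\Phi_{g,j}$ be the average of these $L+1$ maps, followed by $P_Z$.

For each $I$, choose a list $U_I$ of $r'$ independent uniform groups. Let $\Phi_*$ be the projection onto the set of points of $Z$ that satisfy $u_0=s$ and, for every $I=[i,i']$,

$$u_{i'}\ge\frac1{r'}\sum_{g\in U_I}a_{I,g}-\vartheta s,\qquad\gamma y\ge u_{i'}.\tag{13}$$

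Here $y$ runs over the last cells of the chains $(I,g,c)$ with $g\in U_I$ and $c\in\Omega_{j(I,g)}$.

There is a common fixed point $z^*$. Its path and link variables equal $s$. Its cells equal $s/\gamma$ on the chains in (13), and $s\gamma$ on all other chains. Hence

$$\|z^*\|^2\le s^2\Big(P+1+2PK+LP\big(K|\Omega|\gamma^2+r'r\gamma^{-2}\big)\Big)\le\varepsilon^2PK\log^{O(1)}\kappa.$$

We can therefore choose $P$ with $\|z^*\|\le R/2$ and $PK=\tilde\Omega(\kappa^2)$. For a small constant $c_0$, put

$$\tau=\lfloor c_0\vartheta K^2/\log^2K\rfloor,\qquad N=P\tau=\tilde\Omega(K\kappa^2).$$

Now apply the construction of Section 4.2.

**Step 2. Condition (10) forces $u_P>0$.** Under (10), the constraints (13) hold up to $2\eta$. Suppose that $I$ has length one, or that $u_{i'}\ge3s/4$. Then for $g\in U_I$ the marked block acts by $Id-E/2$. Its link coordinate gives $|u_i-a_{I,g}|\le8(L+1)\eta$. It follows that

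$$u_{i'}\ge u_i-2\vartheta s.\tag{14}$$

Let $b(i)\le L$ be the number of ones in the binary expansion of $i$. We show by induction that

$$u_i\ge s-2\vartheta s(1+b(i)).$$

This holds for $i=0$. For $i>0$, applying (14) to $[i-1,i]$ gives $u_i\ge3s/4$. Hence (14) applies to the longest dyadic interval ending at $i$. Its left endpoint has $b(i)-1$ ones, which completes the induction.

**Step 3. The ideal run.** Divide the queries into slots $t=0,\dots,P-1$, each of length $\tau$. In slot $t$, the due variables are $u_0,\dots,u_t$ and the links and cells of all intervals with $i\le t$. The variable $u_P$ is never due. In slot $t$, the ideal version of $\Phi_*$ also omits the constraints (13) with $i'>t$. Every block maps zero to zero, so this is an ideal run in the sense of Section 4.2.

Call $I$ *active* when $i\le t<i'$. At most $L+1$ intervals are active at once. The real and ideal answers agree unless one of the following occurs:

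- the query contains a variable that is not due;
- for some active $I$, the query contains $a_{I,g}$ for more than $\vartheta r'$ entries $g$ of $U_I$.

Indeed, if neither occurs, the omitted constraints already hold, and the ideal projection does not change their variables.

**Step 4. Few links can be found.** We claim that, in the ideal run, every query made while $I$ is active satisfies

$$\Pr\big(\text{it contains more than }\vartheta K/6\text{ links of }I\big)\le2^{-\vartheta K/12}+o(1).\tag{15}$$

The proof uses a multiplicative potential in the spirit of [19], together with the recording viewpoint of [23].

Condition on all data except the marks and the link and cell labels of $I$. Keep each of these in its own register, initially in uniform superposition. Let $\phi$ denote the uniform vector of a label register. These registers are untouched before $I$ becomes active, and the ideal $\Phi_*$ does not touch them while $I$ is active.

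First let $\ell>1$, and fix a group $g$. Split each cell register into the span of $\phi$ and its orthogonal complement. On each resulting joint eigenspace, let $p_c$ be the last position in chain $c$ whose register is orthogonal to $\phi$. Set $p_c=0$ if there is none. On the mark and link registers, define

$$\psi_p=\frac1K\sum_{j=1}^{K^2}\big(1-\alpha_j(p/\ell)\big)|j\rangle\otimes\phi.$$

Let $G_g$ act as $G_g(p)=2-|\psi_p\rangle\langle\psi_p|$ on the eigenspaces with position vector $p$. Then $1\le G_g\le2$. Put $G=\bigotimes_gG_g$. Its initial expectation is 1.

Fix a query point $x$ and an operator $(g,j)$, and let $U$ be the corresponding block of the query unitary. In each label register, replace $\phi$ by the uniform vector on the labels at which $\sigma(x)$ vanishes. This changes $G$ by $o(1)$. After this replacement, both $U$ and $G$ preserve the subspaces that specify which variables $x$ contains. We work on one such subspace.

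If $x$ contains $a_{I,g}$, then $G_g=2$, which commutes with $U$. Suppose it does not. For $c\in\Omega_j$, let $h_c$ be the last position of chain $c$ that $x$ contains, or 0 if there is none. The register of a contained cell is orthogonal to $\phi$, so $p_c\ge h_c$. Put

$$\hat p_c=\max\{p_c,\min\{h_c+1,\ell\}\}\quad(c\in\Omega_j),\qquad\hat p_c=p_c\quad(c\notin\Omega_j).$$

Then $G_g(\hat p)$ commutes with $U$, for two reasons.

- Among the cell labels, $U$ uses only those at positions at most $h_c+1$ in the chains $c\in\Omega_j$. The vector $\hat p$ does not depend on these registers.
- If some $h_c<\ell$, Lemma 4.3 shows that $U$ uses neither the mark nor the link label. If all $h_c=\ell$, then $\psi_{\hat p}$ has no component with mark $j$, by Lemma 4.4. On the subspace of the other marks, $U$ acts trivially on these two registers.

Since $\|p-\hat p\|_\infty\le1$, Lemma 4.4 gives $\|G_g(p)-G_g(\hat p)\|=O(\log^2K/(\ell K))$. The other factors of $G$ commute with $U$, and $G_g\ge1$. Therefore

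$$U^*GU\le\Big(1+O\Big(\frac{\log^2K}{\ell K}\Big)\Big)G+o(1).\tag{16}$$

If $\ell=1$, use the fixed vector $\psi_0$. Deleting its component with mark $j$ changes $G_g$ by at most $2/K$ and makes it commute with $U$. Thus (16) holds with the factor $1+4/K$.

The algorithm's own operations commute with $G$, and $I$ is active for $\ell\tau$ queries. For small $c_0$, the expectation of $G$ therefore stays below $2^{\vartheta K/12}+o(1)$. On a subspace where $x$ contains $k$ links, the modified $G$ is at least $2^k$. This proves (15).

**Step 5. Conclusion.** While $I$ is active, the ideal run is independent of $U_I$. By (15) and Chernoff's bound, the exceptional events of Step 3 have total probability at most

$$\xi=(L+1)\big(2^{-\vartheta K/12}+2^{-\vartheta r'}\big)+o(1)$$

at each query. We have $N\le\kappa^{O(1)}$ and $\vartheta=\Omega(1/\log\kappa)$. For large $C$, $C'$ and $\nu$, it follows that $2N\sqrt\xi\le1/10$.

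The ideal output contains $u_P$ or $o_{N+1}$ with probability $o(1)$. By (11), the real output does so with probability at most $1/100+o(1)$. By Step 2, every $\varepsilon$-solution contains one of these variables. Hence no algorithm with $N$ queries succeeds with probability $2/3$ on every instance. $\square$

**Corollary 4.6.** *The lower bound in Theorem 1.1(c) holds with one 3-Lipschitz quasi-nonexpansive operator and $m-1$ nonexpansive operators.*

*Proof.* Let $k=\lceil C\log(m\kappa)\rceil$, with $C$ large. If $m<3k$, use Example 4.2. If $\kappa^2=O(k)$, that example and Proposition 4.1 suffice.

Otherwise, keep only the unit intervals in the preceding construction. No chains or averaging over lengths are needed. Use $k$ groups of $b=\lfloor(m-2)/k\rfloor$ operators. Let each $U_I$ list all the groups, and take $\vartheta=1/4$ and $s=20\eta$. We can choose $P=\Omega(\kappa^2/k)$.

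Add the map $\Phi_0$ that replaces each $u_i$ by $\min\{s,2u_i\}$. It is 2-Lipschitz and does not increase the distance to $z^*$, so (7) and (9) still hold.

For this map, replace the use of Lemma 2.2 by projecting $V_0x$ onto the ball with center $x^*$ and radius $q\|x-x^*\|$. The map $V_0$ is bounded. By (9), for $q<1$ close enough to 1, nothing changes at points not containing $o_{N+1}$. The resulting operator is 3-Lipschitz and quasi-nonexpansive, with unique fixed point $x^*$.

Under (10), each $u_i$ is within $\eta$ of 0 or of $s$. Also $u_{i+1}\ge u_i-10\eta-s/4$. By induction, all $u_i\ge s-\eta$.

The growth factor in Step 4 is now $1+4/\sqrt b$. Take $\tau=\lfloor c_0k\sqrt b\rfloor$. A query then contains more than $k/4$ active links with probability at most $2^{-k/8}+o(1)$. By (11), the number of queries required is at least $P\tau=\tilde\Omega(\sqrt m\,\kappa^2)$. $\square$

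## 5. Conclusions

Up to logarithmic factors, we have determined the dimension-free quantum query complexity of consistent split monotone variational inclusions with Lipschitz single-valued parts. The coefficient of $\kappa^2$ separates three classes of constraints. It is 1 for convex functions, $m^{1/3}$ for monotone inclusions, and $m^{1/2}$ once a demicontractive operator is allowed. A shrinking projection method attains the bound in each case.

The bounds count queries in exact arithmetic. They do not cover gate complexity or the cost of projecting onto the accumulated half-spaces, and the optimal logarithmic factors remain open.
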